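# Synchronization in Markov Decision Processes with a Single Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision process (MDP) is eventually synchronizing if its probability mass can be gathered in a target set at a single step, exactly or in the limit. Doyen, Massart and Shirmohammadi proved that the sure, almost-sure and limit-sure versions of this problem are PSPACE-complete. We show that one binary choice accounts for all of this complexity. A *two-coin MDP* is a deterministic path whose last state offers a choice between two fair coins, each sending the process back to one of two states of the path. Our results are as follows. (a) Given a two-coin MDP, a target set and an initial distribution, each of the three problems is PSPACE-complete. With a single initial state, the same holds after adding one coin and one deterministic cycle. (b) For strongly connected MDPs with one branching state and two actions, the threshold is exactly four successors: with at most three, all three problems are in PTIME. (c) For one-letter alternating automata, universal finiteness is PSPACE-complete with three binary connectives in the whole automaton, and emptiness is PSPACE-complete with four.

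## 1 Introduction

Under a fixed strategy, an MDP generates a sequence of probability distributions over its states. This view suits large populations of identical processes, where one asks whether the population can be brought into a target set all at once. Doyen, Massart and Shirmohammadi [2,3] distinguished three winning modes for this objective. *Sure* winning requires probability 1 in the target at some step. *Almost-sure* winning requires one strategy that comes arbitrarily close to 1. *Limit-sure* winning lets the strategy depend on the precision.

They proved that all three modes are PSPACE-complete. Their lower bounds come from one-letter alternating automata [6,7], and use a number of controllable and probabilistic states that grows with the instance. Later work bounds the distance to synchronization [4] and settles the quantitative problem for a given horizon [1], again for unrestricted MDPs. One could therefore hope for efficient algorithms when there are few choices, few probabilistic transitions, or a simple underlying graph.

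We rule this out, unless PTIME = PSPACE. For distinct positive integers $a,b,c,d$, the *two-coin MDP* $\mathcal M(a,b,c,d)$ has states $0,\dots,n-1$, where $n=\max(a,b,c,d)$. Every state $i>0$ moves to $i-1$. In state $0$, one action leads to $a-1$ or $b-1$, and the other leads to $c-1$ or $d-1$, each with probability $\frac12$.

All three modes are PSPACE-complete for these MDPs, given explicitly. The instance is carried by the four integers, the target set and the initial distribution. Table 1 lists the results.

| MDPs | Initial distribution | Each of the three modes |
|---|---|---|
| unrestricted [2] | arbitrary | PSPACE-complete |
| two-coin | arbitrary | PSPACE-complete |
| strongly connected, one branching state, two actions, at most three successors | arbitrary | PTIME |
| one controllable state, three fair coins in total | single state | PSPACE-complete |
| two-coin | single state | PTIME |

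**Table 1.** Complexity of eventual synchronization in a target set.

The lower bounds rest on a result of independent interest: the monotone shift register

$$w_s=(w_{s-a}\lor w_{s-b})\land(w_{s-c}\lor w_{s-d}) \tag{1}$$

can simulate any one-letter alternating automaton. We read the index $s$ as a point in a product of two tori. The first disjunction propagates current along wires in one torus, and the second determines which wires conduct.

There are two obstacles. Each torus is two-dimensional, while planar monotone circuits cannot cross signals [9]. We cross them by moving the source of the current back and forth. Moreover, limit-sure winning can fail only if the whole register eventually fills with ones. So the simulation must be able to flood all its unused space when a single bit is raised.

The closest constructions we know are the following. Enciso and Just [5] obtain long orbits in monotone Boolean networks by running a small machine on circular tapes. Jeż and Okhotin [8] pack several sets of integers into the residue classes of one set, at the price of a large defining formula. We also store data in residue classes, and our wiring follows the idea of relay circuits [10]. We know of no earlier hardness result for (1), or for synchronization with one controllable state.

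Our threshold concerns MDPs with one branching state. We do not settle the case of two branching states, one being a deterministic binary choice and the other a coin.

## 2 Two-Coin MDPs and Synchronization

### 2.1 Definitions

An MDP $\mathcal M=\langle Q,\mathsf A,\delta\rangle$ has finite sets of states and actions, and assigns a distribution $\delta(q,\sigma)$ over $Q$ to every state $q$ and action $\sigma$. A state is *branching* if it has at least two possible successors, taking all actions together. It is *controllable* if two actions give different distributions. Let

$$\mathsf{Pre}(S)=\{q\mid \exists\sigma:\mathsf{Supp}(\delta(q,\sigma))\subseteq S\}.$$

Strategies may be randomized and depend on the history. Fix a target set $T$ and an initial distribution $\mu_0$. Write $\mathcal M^\alpha_t(T)$ for the probability of being in $T$ after $t$ steps under strategy $\alpha$. Then $\mu_0$ is

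- *sure winning* if $\mathcal M^\alpha_t(T)=1$ for some $\alpha$ and $t$;
- *almost-sure winning* if $\sup_t\mathcal M^\alpha_t(T)=1$ for some $\alpha$;
- *limit-sure winning* if $\sup_\alpha\sup_t\mathcal M^\alpha_t(T)=1$.

The *membership problem* for a mode asks, given $\mathcal M$, $T$ and $\mu_0$, whether $\mu_0$ is winning in that mode.

A *one-letter alternating automaton* (1L-AFA) $\mathcal A$ has a set $\mathcal F$ of accepting states. It assigns to each state a formula built from states with $\land$ and $\lor$. The set $\mathsf{Pre}_{\mathcal A}(S)$ consists of the states whose formula is satisfied by $S$. The *emptiness problem* asks whether a given state $q_0$ lies in none of the sets $\mathsf{Pre}^t_{\mathcal A}(\mathcal F)$. The *universal finiteness problem* asks whether one of these sets is empty.

We use the following known results.

- **(K1)** $\mu_0$ is sure winning if and only if $\mathsf{Supp}(\mu_0)\subseteq\mathsf{Pre}^t(T)$ for some $t$ [2].
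- **(K2)** The three membership problems are in PSPACE [2].
- **(K3)** For 1L-AFA, emptiness [6,7] and universal finiteness [2] are PSPACE-complete.

Let $\theta$ be the least positive transition probability. By induction on $t$, from a state outside $\mathsf{Pre}^t(T)$ every strategy misses $T$ at step $t$ with probability at least $\theta^t$.

### 2.2 Strongly connected MDPs

Suppose that the graph of $\mathcal M$ is strongly connected with period $p$, so that its states split into $p$ cyclic classes. Call $t$ *good* if $\mathsf{Pre}^t(T)$ meets every class that meets $\mathsf{Supp}(\mu_0)$.

**Lemma 1.** *Let $\mathcal M$ be strongly connected.*

1. *If infinitely many $t$ are good, then $\mu_0$ is almost-sure winning. If moreover $p=1$, then $\sup_\alpha\mathcal M^\alpha_t(T)\to1$ as $t\to\infty$.*
2. *Otherwise, $\mu_0$ is limit-sure winning only if it is sure winning.*

*Proof.* (1) If $t+p$ is good then so is $t$. Hence all members of some residue class modulo $p$ are good. Let $t$ be one of them. Let $\ell$ be a positive multiple of $p$ such that any two states of the same cyclic class are joined by a path of length $\ell$.

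At step $i\ell$, if the current state is in $\mathsf{Pre}^{t-i\ell}(T)$, play so as to be surely in $T$ at step $t$. Otherwise, if at least $\ell$ steps remain, try to follow a path of length $\ell$ into $\mathsf{Pre}^{t-(i+1)\ell}(T)$. This strategy fails with probability at most $(1-\theta^\ell)^{\lfloor t/\ell\rfloor}$.

For the distribution reached at step $t$, all multiples of $p$ are good. We can therefore repeat the procedure with errors tending to $0$.

(2) Suppose that no $t\ge t_0$ is good, and let $m$ be the least positive value of $\mu_0$. Given $t\ge t_0$, take $t'\equiv t \pmod p$ with $t_0\le t'<t_0+p$. At step $t-t'$ every class has its initial mass, and some class of positive mass avoids $\mathsf{Pre}^{t'}(T)$. Thus $\mathcal M^\alpha_t(T)\le1-m\theta^{t_0+p}$. If $\mu_0$ is not sure winning, this bound also holds for $t<t_0$. ∎

**Theorem 1.** *Consider strongly connected MDPs with one branching state, at which either some action is deterministic or all actions share a successor. The three membership problems for these MDPs are in PTIME. This includes the case of two actions and at most three successors.*

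*Proof.* Let $q$ be the branching state, let $n=|Q|$, and let $y_t$ be the truth value of $q\in\mathsf{Pre}^t(T)$. Every other state leads deterministically to $q$. So for $t\ge n$, the values $y_{t-n+1},\dots,y_t$ determine $\mathsf{Pre}^t(T)$.

Let $e\le n$ be the length of the cycle through the deterministic action, or through the shared successor. In the first case $y_{t+e}\ge y_t$ for all $t$, and in the second $y_{t+e}\le y_t$ for all $t$. Hence $y_{t+e}\ne y_t$ for at most $e$ values of $t$.

Among $n+1$ disjoint windows of length $n$, one contains no such value. So $\mathsf{Pre}^{t+e}(T)=\mathsf{Pre}^t(T)$ for some $t=O(n^2)$. We compute the whole sequence and apply (K1) and Lemma 1.

Finally, two supports inside a three-element set intersect unless one of them is a singleton. ∎

### 2.3 The recurrence

The MDP $\mathcal M(a,b,c,d)$ is strongly connected with period $\gcd(a,b,c,d)$. For $i>0$ we have $i\in\mathsf{Pre}^{t+1}(T)$ if and only if $i-1\in\mathsf{Pre}^t(T)$. So there is a Boolean sequence $(w_s)_{s>-n}$ such that

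$$w_{t-i}=0\iff i\in\mathsf{Pre}^t(T).$$

Its terms with $s\le0$ describe $T$, and its terms with $s>0$ obey (1). The set $\mathsf{Pre}^t(T)$ is eventually empty if and only if $w$ is eventually $1$.

*Remark.* For two-coin MDPs, the problems are in PTIME if the target or the initial support is a singleton. If $T$ is a singleton, then $w_s=1$ for all $s>0$, and Lemma 1(2) applies. A single state $i$ is sure winning if and only if $w_s=0$ for some $s\ge-i$. The first $n$ such terms decide this, since $n$ consecutive ones are followed only by ones. If there is no such zero, Lemma 1(2) applies again.

## 3 Simulating One-Letter Alternating Automata

We translate a 1L-AFA into a simple program, draw the program on one torus, and schedule its execution on a second torus. We then identify the product of the tori with a cyclic group.

### 3.1 Programs

A *round* is a word of length $K$ over the instructions $\mathsf{keep},\mathsf{read},\mathsf{and},\mathsf{or},\mathsf{alarm}$. It acts on a Boolean vector $(z_0,\dots,z_{K-1})$ as follows. Let $\beta_j$ be the disjunction of the bits $z_i$ such that $i<j$ and instruction $i$ is $\mathsf{read}$. Put

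$$z'_j=\begin{cases}z_j\land\beta_j&\text{if instruction $j$ is }\mathsf{and},\\ z_j\lor\beta_j&\text{if instruction $j$ is }\mathsf{or},\\ z_j&\text{otherwise.}\end{cases}$$

The next vector is $(z'_1,\dots,z'_{K-1},0)$. The alarm *rings* if some instruction $j$ is $\mathsf{alarm}$ and $\beta_j=1$.

A *program* is a list of rounds $0,\dots,R-1$, with $R\ge11$ odd. We require that round $0$ contains no $\mathsf{or}$, and that $\mathsf{alarm}$ occurs at most once, and only in round $0$. The list is executed repeatedly, starting from a vector with $z_{K-1}=0$. Each repetition is a *pass*, and passes are numbered from $0$.

**Lemma 2.** *From a 1L-AFA $\mathcal A$ one can compute in polynomial time a program without $\mathsf{alarm}$, an initial vector, and a position $j_q<K-1$ for each state $q$, such that:*

- *round $0$ contains only $\mathsf{keep}$;*
- *at the start of pass $t$, we have $z_{j_q}=1$ if and only if $q\in\mathsf{Pre}^t_{\mathcal A}(\mathcal F)$;*
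- *the vector eventually becomes zero if and only if some $\mathsf{Pre}^t_{\mathcal A}(\mathcal F)$ is empty.*

*Proof.* Write $\mathsf{Pre}_{\mathcal A}$ as a circuit with $g\ge5$ binary gates in topological order, using gates $y\lor y$ to copy values. Take $R=2g+1$ and $K=2R+2$. A value written in position $K-1$ moves down one position per round, so it remains available throughout the next pass.

Gate $i$ is evaluated in rounds $2i-1$ and $2i$. For a disjunction, the first round reads the operands and executes $\mathsf{or}$ in position $K-1$. For a conjunction, the first round copies one operand in this way, and the second round reads the other operand and executes $\mathsf{and}$ in position $K-2$. All other instructions are $\mathsf{keep}$.

Let $j_q$ be the position of the output for $q$ at the end of a pass. Initially these positions describe $\mathcal F$, and all others hold $0$. The circuit has no constants, so once its inputs are all zero, only zeros enter the vector. ∎

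### 3.2 The first torus: wiring

Let $\mathbb G=\{(\xi,\eta)\in\mathbb Z^2\mid \xi+\eta\text{ is even}\}$. This is the free abelian group on $e_+=(1,1)$ and $e_-=(-1,1)$. We view it as a directed grid with edges $u\to u+e_\pm$.

A *torus* is a quotient of $\mathbb G$ by a subgroup of finite index. Every torus is strongly connected. It is a cyclic group if the coordinates of the generators of the subgroup, in the basis $e_\pm$, have greatest common divisor $1$.

For vertex sets $C\subseteq W$, let $\mathsf{Reach}(C,W)$ be the set of vertices reachable from $C$ by a directed path inside $W$.

**The picture.** We first draw in the plane. For every $r\in\mathbb Z$, draw the vertical lines $\xi=8r$ and $\xi=8r+2$, directed upwards. We attach directed branches to these lines. The *nets* $X_r$ and $Y_r$ are the two lines together with their respective branches.

Round $r \bmod R$ is drawn as *stack* $r$, whose origin is $(8r,20r)$. Relative to this origin, the stack has a *bus*

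$$(2,-2)\to(4,-2)\to(4,12K-2),$$

which is a branch of $Y_r$. It also has *cells* $j=0,\dots,K-1$ with origins $(0,12j)$. Relative to its own origin, cell $j$ contains the following branches, depending on instruction $j$.

| Branch | Route | Net | Present |
|---|---|---|---|
| $I$ | $(8,0)\to(1,0)\to(1,2)\to(6,2)\to(6,7)$ | $X_{r+1}$ | always |
| $O$ | $(10,7)\to(5,7)\to(5,9)\to(9,9)$ | $Y_{r+1}$ | always |
| $E$ | $(4,6)\to(6,6)$ | $Y_r$ | always |
| $P$ | $(10,3)\to(6,3)$ | $Y_{r+1}$ | except for $\mathsf{and}$ |
| $D$ | $(6,4)\to(4,4)$ | $X_{r+1}$ | for $\mathsf{read}$ |
| $F$ | $(0,5)\to(4,5)$ | $X_r$ | for $\mathsf{alarm}$ |
| $J$ | $(0,8)\to(5,8)$ | $X_r$ | for $\mathsf{or}$ |

```
     X_r     Y_r     bus            X_r+1   Y_r+1
 9    |       #       #   +===========+==>o   #     O
 8    +-------+-------+-->+           |       #     J
 7    |       #       #   +<==+=======+=======+     O
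 6    |       #       +======>+       |       #     E
 5    +-------+------>+       |       |       #     F
 4    |       #       +<------+       |       #     D
 3    |       #       #       +<======+=======+     P
 2    |   +---+-------+------>+       |       #     I
 1    |   o   #       #               |       #
 0    |   +<--+-------+---------------+       #     I
      0   1   2   3   4   5   6   7   8   9   10
```

**Fig. 1.** A cell with all optional branches. The $X$-nets are drawn with `-` and `|`, and the $Y$-nets with `=` and `#`. Vertical segments point upwards.

The point $(1,1)$ is the *entry* of the cell. For $j\ge1$, the branch $O$ of cell $j$ ends at the entry of cell $j-1$ of the next stack.

The horizontal segments are pairwise disjoint. Within a stack they have different heights. Two consecutive stacks share the strip $8\le\xi\le10$, in the coordinates of the left one. There, the left stack uses the heights $0,3,7,9$ modulo $12$, and the right stack uses $1,4,6,8,10$.

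We regard every endpoint, corner and crossing as a node, so a path may turn at a crossing. This gives a plane directed graph with in-degree and out-degree at most two. We call its edges *arcs*. From the table, the $X$-nets are pairwise disjoint, and so are the $Y$-nets. Moreover,

$$X_r\subseteq\{8r-7\le\xi\le8r+5\},\qquad Y_r\subseteq\{8r-3\le\xi\le8r+6\}. \tag{2}$$

**Moving the picture to the grid.** Tilt each horizontal segment slightly so that it rises in its direction. As these segments are disjoint, the graph is unchanged. Then scale by $\kappa/8$ horizontally and by $\lambda/4$ vertically, for odd integers $\lambda\gg\kappa\gg1$. All arcs are now long, and steeper than the edges of $\mathbb G$.

Place each node at a nearby grid vertex. Let its arcs enter and leave along separate diagonals, in their left-to-right order, and follow each arc by a nearby directed grid path. A directed grid path has no chords, and at a large scale different paths are adjacent only through common nodes. We obtain a subdivision of the picture that is an *induced* subgraph of $\mathbb G$, in which every arc has an interior vertex.

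Only finitely many local patterns occur, so $\kappa$ and $\lambda$ are absolute constants. We make the routing invariant under $R(\kappa,5\lambda)$, and continue the lines as plain zigzags away from the stacks. For unions of arcs, reachability in the grid now coincides with reachability in the picture. We keep using the coordinates of the picture.

Choose an odd prime $h=O(R+K)$ with $h>R\kappa+100K\lambda$, and put

$$G_1=\mathbb G/\langle R(\kappa,5\lambda),\,(0,2h)\rangle .$$

This group has odd order $hR\kappa$. In the basis $e_\pm$, the second generator is $(h,h)$ and the coordinates of the first differ by $R\kappa$. Hence $G_1$ is cyclic. In $G_1$, nets and stacks are indexed modulo $R$, and each line is a cycle. In particular, every vertex of a net has a predecessor in that net.

**Executing a round.** A set $Z\subseteq G_1$ *encodes $z$ for round $r$* if:

- $Z$ is the union of $Y_{r-1}$ and some arcs of stack $r-1$;
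- $Z=\mathsf{Reach}(Y_{r-1},Z)$;
- the entry of cell $j$ of stack $r$ is in $Z$ if and only if $z_j=1$.

Every vector with $z_{K-1}=0$ has a *standard* encoding. For each $j$ with $z_j=1$, add to $Y_{r-1}$ the path of cell $j+1$ of stack $r-1$ that goes from $(6,6)$ to $(6,7)$ and then follows $O$.

If the program has an alarm, let $\Phi$ be the path $(4,5)\to(4,6)\to(6,6)$ of the alarm cell.

**Lemma 3.** *Let $Z$ encode $z$ for round $r$, and put*

$$\begin{aligned}
Z_1&=\mathsf{Reach}(Y_{r-1},\,Z\cup X_{r+1}),\\
Z_2&=\mathsf{Reach}(Y_{r+1},\,Z_1\cup Y_r\cup X_r\cup Y_{r+1}),\\
Z_3&=\mathsf{Reach}(Y_r,\,Z_2\cup Y_r).
\end{aligned}$$

*Then $Z_3$ encodes the next vector for round $r+1$. The sets $Z_1\setminus Z$ and $Z_2\setminus Y_{r+1}$ lie in stack $r$. For $r=0$, if the alarm rings then $\Phi\subseteq Z_2$, and otherwise $\mathsf{Reach}(X_0,X_0\cup Z_2)=X_0$.*

*Proof.* The set $Z$ meets $X_{r+1}$ only at entries. So $Z_1$ is obtained from $Z$ by adding, in each cell with $z_j=1$, the part of $I$ after the entry, together with $D$ if it is present.

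Next consider $Z_2$. A path can leave $Y_{r+1}$ only at the end of a branch $P$, in a cell with $z_j=1$. Indeed, the other contacts are at $(6,7)$ and $(5,8)$, where $I$ and $J$ end. From $P$ the path climbs $I$, and in a $\mathsf{read}$ cell it can follow $D$ to the bus. Hence the bus is reached at the bottom of cell $j$ if and only if $\beta_j=1$.

A path can leave the bus only to the right: along $E$, along $J$, or along $I$ at height $2$ when $z_j=1$. The arcs of $I$ at height $0$ are not available. Consequently $Z_2$ lies in $\xi\ge4$, in the coordinates of stack $r$, and in cell $j$:

- the arc $(6,6)\to(6,7)$ is in $Z_2$ if and only if $z_j=1$ and either $P$ is present or $\beta_j=1$;
- the arc $(4,8)\to(5,8)$ is in $Z_2$ if and only if $J$ is present and $\beta_j=1$.

Thus at least one of these two arcs is in $Z_2$ if and only if $z'_j=1$.

Now consider $Z_3$. Both arcs start on $Y_r$, and all of $O$ is in $Z_2$. The line of $Y_{r+1}$ cannot be reached from $Y_r$, because the branches $P$ and $O$ lead away from it. So the end of $O$ is reached exactly when one of the two arcs is in $Z_2$, and everything reached outside $Y_r$ lies in stack $r$. Hence $Z_3$ encodes $(z'_1,\dots,z'_{K-1},0)$.

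Finally, round $0$ has no $\mathsf{or}$. The only possible contact of $X_0$ with $Z_2$ is therefore the end of $F$. The bus arc leaving this point is in $Z_2$ if and only if the alarm rings, and then so is all of $\Phi$. ∎

### 3.3 The second torus: schedule

Let $H$ be the least power of two with $H\ge12R$, and put

$$G_2=\mathbb G/\langle(32,2),(0,H)\rangle .$$

This group has order $16H$, and it is cyclic because $(32,2)=17e_+-15e_-$.

A *site* is a point $(x,\tau)\in\mathbb G$ with $-16\le x\le15$ and $\tau\ge0$. Its predecessors are $(x\pm1,\tau-1)$, reduced modulo $(32,2)$. Write $\tau=tH+\tau'$ with $0\le\tau'<H$. The site belongs to *pass* $t$ and to *round* $r=\min(\lfloor\tau'/12\rfloor,R-1)$, and has *phase* $i=\tau'-12r$. The sites of one pass represent $G_2$.

A site is *central* if $x=0,-1,0,1$ for $\tau\equiv0,1,2,3\pmod4$, respectively. The central sites form a directed path, along which the rounds will be executed.

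We give every site $v$ a *source* $C(v)\subseteq G_1$, independent of the pass. Consider the two vertical bands

$$B=\{5\le\xi\le8R-8\},\qquad B'=\{-9\le\xi\le6\},$$

each containing all grid vertices in its range. Both are strongly connected, they intersect, and their union is $G_1$. For $|x|\ge3$, the source depends only on $x$:

| $x$ | $-16..-9$ | $-8,-7$ | $-6,-5$ | $-4,-3$ | $3,4$ | $5,6$ | $7,8$ | $9..15$ |
|---|---|---|---|---|---|---|---|---|
| source | $X_0$ | $B$ | $X_0$ | $\bigcup_r X_r$ | $\bigcup_r Y_r$ | $Y_5$ | $B'$ | $Y_5$ |

The central sites of round $r$ have the following sources:

| phase | $0,1,2$ | $3,4$ | $5,6$ | $7,\dots,10$ | $\ge11$ |
|---|---|---|---|---|---|
| source | $Y_{r-1}$ | $Y_{r-1}\cup Y_r$ | $Y_{r-1}\cup Y_r\cup X_r$ | $Y_{r+1}$ | $Y_r$ |

The remaining sites of round $r$ get a *distant net*: $X_{r+5}$ to the left of the central path, and $Y_{r+5}$ to its right. The exceptions are five *supply sites*,

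| $(x,\text{phase})$ | $(-2,0)$ | $(2,2)$ | $(-2,4)$ | $(2,6)$ | $(2,10)$ |
|---|---|---|---|---|---|
| source | $X_{r+1}$ | $Y_r$ | $X_r$ | $Y_{r+1}$ | $Y_r$ |

and the *alarm site*, with $x=-2$ and phase $10$ in round $0$, whose source is $X_0\cup X_5$.

We now define a set $A(v)\subseteq G_1$ for every site. If $v$ is not central, let $A(v)=C(v)$. Let $A(0,0)$ be the standard encoding of the initial vector for round $0$. For a later central site $v$ with predecessors $v',v''$, let

$$A(v)=\mathsf{Reach}\big(C(v),\,A(v')\cup A(v'')\big). \tag{3}$$

**Lemma 4.** *At phase $0$ of every round, the central set encodes the current vector. For every site $v$ with $\tau\ge3$ and every $u\in G_1$,*

$$u\in A(v)\implies\big(u\text{ has a predecessor in }A(v)\big)\ \text{ and }\ u\in A(v')\cup A(v''). \tag{4}$$

*The converse of (4) also holds, unless $v$ is the alarm site of a pass in which the alarm rings. In round $r$, the membership $u\in A(v)$ can depend on the pass only if $v$ is central and $u$ lies in stack $r-1$ or $r$.*

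*Proof.* Suppose that the central set at phase $0$ of round $r$ is an encoding $Z$. By (2), all the sets in Lemma 3 lie in $8r-11\le\xi\le8r+14$. The distant nets of round $r$ lie in $8r+33\le\xi\le8r+46$. Since $R\ge11$, distant nets are neither in nor adjacent to the central sets of the same or a neighbouring round.

The supply sites precede the central sites of phases $1,3,5,7,11$. The central sets are therefore:

| phase | $1,2$ | $3,4$ | $5,6$ | $7,\dots,10$ | $\ge11$ |
|---|---|---|---|---|---|
| set | $Z_1$ | $Z_1\cup Y_r$ | $Z_1\cup Y_r\cup X_r$ | $Z_2$ | $Z_3$ |

Lemma 3 and induction give the first and last claims.

We check that (3) also holds at the other sites, with the stated exception. First, $C(v)\subseteq A(v')\cup A(v'')$:

- for $|x|\ge3$, one predecessor has the same source;
- for $|x|=2$, the outer predecessor carries all nets of the required letter;
- for $|x|=1$, the outer predecessor carries the same distant net.

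Second, no edge leads from $C(v)$ to the rest of this union:

- distinct nets of the same letter are not adjacent;
- the pairs $(X_0,B)$, $(Y_5,B')$ and $(X_0,Y_5)$ are not adjacent, since $X_0\subseteq\{-7\le\xi\le4\}$ and by (2);
- supply sites have no central predecessor;
- distant nets are not adjacent to central sets;
- the central predecessor of the alarm site carries $Z_2$, so Lemma 3 applies there if the alarm does not ring.

Every vertex of a source has a predecessor in that source. Hence (3) implies both (4) and its converse. At the alarm site, (4) holds in every pass, because $A(v)=C(v)\subseteq A(v')\cup A(v'')$. ∎

The bands and the distant nets take no part in the computation. Their purpose is to flood both tori once the alarm rings.

**Lemma 5.** *Let $A^*(v)\supseteq C(v)$, for $v\in G_2$, be sets that satisfy the converse of (4) everywhere. If $\Phi\subseteq A^*(-1,9)$, then $A^*(v)=G_1$ for all $v$.*

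*Proof.* The hypothesis implies the following. A path that starts in $A^*(v)$ and runs inside the set of a predecessor of $v$ is contained in $A^*(v)$.

The path $\Phi$ starts on $X_0$, and the sources at $(-2,10),(-3,11),\dots,(-6,14)$ all contain $X_0$. So these sites successively receive $\Phi$. The path ends in $B$, which is strongly connected and is the source at $(-7,13)$. Hence $(-6,14)$ receives $B$. The site $(-5,15)$ contains $X_0$, so it receives $\Phi$ and then $B$.

Continue along the diagonal $(-4,16),(-3,17),\dots,(7,27)$. Every source on it meets $B$. In particular, for $x=-2,\dots,2$ the sources are $X_6,X_6,Y_2,Y_6,Y_1$. So all these sites receive $B$, and $A^*(7,27)\supseteq B\cup B'=G_1$.

All sources are nonempty and $G_1$ is strongly connected. Thus, if a site carries all of $G_1$, so do its successors. The claim follows because $G_2$ is strongly connected. ∎

### 3.4 From the tori to the recurrence

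The groups $G_1$ and $G_2$ are cyclic of coprime orders. So $G_1\times G_2\cong\mathbb Z_M$, where $M$ is polynomial in $R$ and $K$. Let $a,b,c,d\in\{1,\dots,M\}$ represent $(e_+,0),(e_-,0),(0,e_+),(0,e_-)$. These integers are distinct.

Their greatest common divisor is a unit modulo $M$. Dividing by it only changes the isomorphism, so we may assume that $\gcd(a,b,c,d)=1$. We identify residue classes modulo $M$ with pairs $(u,v)\in G_1\times G_2$.

**Lemma 6.** *From a program and an initial vector one can compute in polynomial time a target set $T$ in $\mathcal M(a,b,c,d)$, with associated sequence $w$, such that the following holds for some Boolean sequence $(\hat w_s)_{s>-n}$.*

1. *On the residue class $(u,v)$, the sequence $\hat w$ lists the truth values of $u\in A(v)$ in successive passes. Each value is repeated a fixed number of times, and finitely many initial terms are omitted. The indexing does not depend on the initial vector.*
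2. *We have $w\ge\hat w$. If the alarm never rings, then $w=\hat w$.*
3. *If the alarm rings in all but finitely many passes, then $w_s=1$ for all large $s$.*

*Proof.* Let $\pi:\mathbb G\times\mathbb G\to\mathbb Z$ be the homomorphism that sends the four generators to $a,b,c,d$. Put

$$\Delta=\pi\big(R(\kappa,5\lambda),(0,H)\big),$$

which is a positive multiple of $M$.

Consider a site $v$ in round $r$ of pass $t$. Take the half-open fundamental parallelogram of $G_1$, spanned by its two defining periods, that is centred at the origin of stack $tR+r$. For $u\in G_1$, let $\tilde u$ be its representative in this parallelogram, and put $s(u,v)=\pi(\tilde u,v)$. Advancing $v$ by one pass adds $\Delta$ to $s(u,v)$. Define

$$\hat w_{s(u,v)+kM}=[\,u\in A(v)\,]\qquad(0\le k<\Delta/M).$$

This defines every sufficiently late term exactly once.

The pair $(u,v)$ has four predecessor pairs, obtained by subtracting $e_\pm$ from one component. Their indices are $s(u,v)-a$, $s(u,v)-b$, $s(u,v)-c$ and $s(u,v)-d$, unless the choice of representative changes. In that case the index is still correct modulo $M$.

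Such a change occurs only between columns $-16$ and $15$, or within one stack translation of the boundary of the parallelogram. Since $R\ge11$ and $h$ is large, the stacks $r-2,r-1,r$ stay clear of that region. By Lemma 4, the value of such a predecessor does not depend on the pass, so $\hat w$ is constant on its residue class. In every case, then, $\hat w$ has the required value at the required index.

It follows from (4) that, beyond a polynomially bounded index,

$$\hat w_s\le(\hat w_{s-a}\lor\hat w_{s-b})\land(\hat w_{s-c}\lor\hat w_{s-d}),$$

with equality if the alarm never rings. Shift the indices by a polynomially bounded multiple of $M$ so that this holds for all $s>0$. Let $T=\{0\le i<n\mid\hat w_{-i}=0\}$. Computing $T$ requires only polynomially many passes. Claim 1 holds by construction, and claim 2 follows by induction from the monotonicity of (1).

For claim 3, let $A^*(v)$ consist of those $u$ for which $w$ is eventually $1$ on the class $(u,v)$. By (1), these sets satisfy the converse of (4). By claims 1 and 2 they contain the sources, and by Lemma 3 we have $\Phi\subseteq A^*(-1,9)$. Now apply Lemma 5. ∎

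## 4 Eventual Synchronization

All upper bounds in this section follow from (K2) and (K3). Since PSPACE is closed under complement, a reduction may exchange positive and negative instances.

### 4.1 Sure winning

**Lemma 7.** *The membership problem for sure winning in two-coin MDPs is PSPACE-hard.*

*Proof.* We reduce from universal finiteness. Apply Lemma 2 to the given automaton, and then apply Lemma 6 twice. The initial vector of Lemma 2 yields a set $T$ and a sequence $w$. The zero vector yields a set $S$ and a sequence $w^0$ in the same MDP. There is no alarm, so both sequences are described exactly by Lemma 6(1).

For the zero vector, the sets $A(v)$ do not depend on the pass, so $w^0$ has period $M$. Not all of these sets equal $G_1$, so $w^0$ is not eventually $1$ and $S\neq\emptyset$. The sets $A(v)$ are monotone in the initial vector, so $w\ge w^0$.

Let $\mu_0$ be uniform on $S$. We show that $\mu_0$ is sure winning for $T$ if and only if the vector eventually becomes zero.

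If it does, then $w_s=w^0_s$ for all large $s$. So $\mathsf{Pre}^t(T)=S$ for every large multiple $t$ of $M$.

Conversely, suppose that $S\subseteq\mathsf{Pre}^t(T)$. Then $\mathsf{Pre}^s(S)\subseteq\mathsf{Pre}^{t+s}(T)$, and so $w_{t+s}\le w^0_s$ for all $s\ge0$. Thus any $M$ consecutive late terms of $w$ contain at most as many ones as a period of $w^0$. Since $w\ge w^0$, the two sequences eventually agree. By the first claim of Lemma 4, the vector is eventually zero. ∎

### 4.2 Almost-sure and limit-sure winning

**Lemma 8.** *For two-coin MDPs, it is PSPACE-hard to decide whether some $\mathsf{Pre}^t(T)$ is empty. The membership problems for almost-sure and limit-sure winning are PSPACE-hard, even when $\mu_0$ is uniform on all states.*

*Proof.* We reduce from emptiness of $\mathcal A$ at a state $q_0$. Replace the formula $\varphi$ of $q_0$ by $q_0\lor\varphi$. This preserves the answer, and once $q_0$ enters $\mathsf{Pre}^t_{\mathcal A}(\mathcal F)$ it stays there.

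Apply Lemma 2. In round $0$, put $\mathsf{read}$ in position $j_{q_0}$ and $\mathsf{alarm}$ in position $K-1$. This does not change the vectors. Then apply Lemma 6.

If the language is empty, the alarm never rings. Then $w=\hat w$ has infinitely many zeros, so no $\mathsf{Pre}^t(T)$ is empty. The MDP has period $1$, and $\mu_0$ is almost-sure winning by Lemma 1(1).

If the language is nonempty, the alarm rings in all late passes, and $\mathsf{Pre}^t(T)$ is eventually empty. No earlier set equals $Q$, because $\mathsf{Pre}(Q)=Q$. So $\mu_0$ is not sure winning, and by Lemma 1(2) it is not limit-sure winning. ∎

Lemmas 7 and 8 give our main result.

**Theorem 2.** *For two-coin MDPs, with the target set and the initial distribution given as input:*

1. *(Sure). The membership problem is PSPACE-complete.*
2. *(Almost-sure and limit-sure). The membership problems are PSPACE-complete, even for the uniform distribution on all states.*

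### 4.3 A single initial state

By the remark in Section 2.3, two-coin MDPs are easy from a single initial state. One more coin restores the hardness.

**Theorem 3.** *The three membership problems are PSPACE-complete for a target set and a single initial state, in MDPs where one state chooses between two fair coins, the initial state tosses one fair coin, and no other state is branching.*

*Proof.* Fix a residue $0\le\rho<M$. Add to $\mathcal M(a,b,c,d)$ a disjoint deterministic cycle of length $M$. Add an initial state that moves, with probability $\frac12$ each, to state $0$ and to the start of the cycle. Extend the target by the state at distance $\rho$ along the cycle. The mass in the target at step $t+1$ is

$$\tfrac12\,\mathcal M^\alpha_t(T)+\tfrac12\,[\,t\equiv\rho \bmod M\,],$$

where $\mathcal M^\alpha_t$ is taken from state $0$. So the new MDP is sure winning if and only if $w_t=0$ for some $t\ge0$ with $t\equiv\rho\pmod M$.

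*Sure winning.* Take an emptiness instance and add the disjunct $q_0$ as in Lemma 8. Exchange $\land$ with $\lor$ and complement $\mathcal F$. This complements every set $\mathsf{Pre}^t_{\mathcal A}(\mathcal F)$. Apply Lemmas 2 and 6. Let $\rho$ be the class of $(u,(0,0))$, where $u$ is the entry of cell $j_{q_0}$ of stack $0$. On this class, $w$ is always $1$ if the original language is empty, and eventually $0$ otherwise.

*The other two modes.* Use the instance of Lemma 8, and let $\rho$ be any class $(u,v)$ with $u\in C(v)$. Then $w$ is always $1$ on this class, so the new MDP is not sure winning.

Suppose that $\mathsf{Pre}^{t_0}(T)=\emptyset$. Then the mass in the target never exceeds $1-2^{-t_0-1}$, so the new MDP is not limit-sure winning.

Otherwise, Lemma 1(1) lets us synchronize the two-coin part to any precision, from any distribution, at every sufficiently large horizon. Use a first horizon congruent to $\rho$, and then horizons that are multiples of $M$, with errors tending to $0$. This strategy is almost-sure winning. ∎

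The operator $\mathsf{Pre}$ of a two-coin MDP is that of a 1L-AFA in which one state has a formula $(q_1\land q_2)\lor(q_3\land q_4)$ and every other formula is a single state. The initial coin of Theorem 3 adds one conjunction. Hence Lemma 8 and Theorem 3 strengthen both parts of (K3).

**Corollary 1.** *For 1L-AFA, universal finiteness is PSPACE-complete even if the automaton contains only three binary connectives in total. Emptiness is PSPACE-complete even if it contains only four.*
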